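# Rank Two, Not One: A Water-Filling Law for the Gradient Rank under Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient methods such as GaLore and AdaRankGrad run Adam on a low-rank projection of each layer's gradient. The law that motivates AdaRankGrad, that the gradient tends to rank one, concerns plain gradient descent. In this paper we ask what the rank tends to under Adam. We answer exactly for a quadratic layer loss with Kronecker curvature and a constant learning rate, in the limit of long second-moment memory and small noise.

Consider a wide least-squares layer with many outputs, whose inputs are Gaussian features with spectrum $\lambda_1\ge\lambda_2\ge\cdots$. The limiting rank is the number of eigenvalues above the level $\tau$ that solves $\sum_a(1-\tau/\lambda_a)_+=1$. It does not depend on the width, the learning rate, the momentum or the noise covariance, and it is never one. For a power law $\lambda_a=a^{-\gamma}$ it is exactly two whenever $\gamma>1$, and it grows like $1/\gamma$ as $\gamma\to0$. Positively correlated inputs restore rank one. For almost every input covariance of width $m$ the rank is below $\sqrt{2m}$, and this order is attained.

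## 1 Introduction

Optimizer states take a large share of the memory needed to train a language model. GaLore [Z+24] reduces this cost by keeping Adam's moments only for a low-rank projection of the gradient. AdaRankGrad [R+24] also adapts the rank, choosing the smallest one that retains a given fraction of the gradient's energy. Its savings therefore depend on what the gradient's rank does late in training.

Both papers study this question for a layer $W\in\mathbb R^{n\times m}$ whose Hessian is a fixed sum $H=\sum_iC_i\otimes B_i$ with positive semidefinite factors. Lemma 1 of [R+24] states that gradient descent drives the gradient to rank one. The statement needs a nondegeneracy hypothesis, since for $H=I$ the gradient never changes direction. It does hold for a single positive definite product $C\otimes B$, a small step and a generic start, if the smallest eigenvalue of $B$ or of $C$ is simple. The reason is that only the flattest mode survives.

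This argument does not apply to Adam, which is the optimizer these methods run. At a constant learning rate Adam does not come to rest. Its effective step grows until some directions oscillate, and the oscillations then dominate the gradient. This leaves a natural question: *what is the asymptotic rank of the gradient under Adam?*

**Our approach and theoretical results.** First, we show that Adam's gradient has a density on a subspace determined by the max-cut semidefinite program (SDP) of the Hessian (Theorem 1). For Kronecker curvature this identifies the rank exactly. Second, we compute the dimension of that subspace for wide layers with Gaussian features (Theorem 2). We have no closed form for the SDP solution, but a Gaussian integration by parts gives one for its rank. Finally, we determine the ranks that occur for other curvatures (Proposition 4). Table 1 summarizes the results.

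**Table 1.** Asymptotic gradient rank of a least-squares layer with input covariance $C\in\mathbb R^{m\times m}$ and sufficiently many outputs. The gradient descent column is for generic noiseless instances.

| Inputs | Gradient descent | Adam |
|---|---|---|
| Positive correlations | 1 | 1 |
| Wide Gaussian features, $\lambda_a=a^{-\gamma}$, $\gamma>1$ | 1 | **2** |
| The same, $\gamma\to0$ | 1 | $\sim1/\gamma$ |
| Almost every $C$ | 1 | $<\sqrt{2m}$, sharp in order |

## 2 Related Work and Background

**Low-rank gradients.** The stable-rank bound of [Z+24] and the rank-one law of [R+24] are both derived for gradient descent. Later work relates the gradient's spectrum to spiked data [SMM25] and to the stable rank of the activations [DD25]. We know of no earlier determination of the asymptotic gradient rank under Adam.

**The adaptive edge of stability.** Large-batch Adam is observed to keep its preconditioned sharpness at the stability threshold [C+22]. The closest work to Theorem 1 is the theory of central flows [C+25]. It predicts, by informal time averaging, that RMSProp's stationary preconditioner solves a minimum-trace SDP. The location of the preconditioner in Theorem 1 is that prediction, adjusted for momentum. Our use of it requires a proof, and also the fact that the oscillation fills its subspace at a single time step. Related analyses include continuous-time models [RC26], rank-one quadratics [FY26], and the dynamics beyond the stability threshold [L+26].

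**The rank of the max-cut SDP.** In dimension $m$ some solution has rank $k$ with $k(k+1)/2\le m$ [Bar95, Pat98], and all such ranks occur at extreme points [GPW90]. For Wigner costs, physical arguments and simulations indicate a rank of order $m^{2/5}$ [Has00, AM04]. Gram-matrix costs appear in robust PCA [MT11]. We are not aware of an earlier exact rank formula for Gaussian Gram matrices with a decaying spectrum.

**Adam optimization.** Let $x=\mathrm{vec}(W-W_*)$ and let the loss be $\frac12x^\top Hx$ with $H\succ0$. Fix $\alpha>0$, $\beta_1\in[0,1)$ and $x_1$, and set $\mu_0=v_0=0$. With entrywise operations, Adam is

$$
\begin{aligned}
g_t&=Hx_t+s\xi_t, & \mu_t&=\beta_1\mu_{t-1}+(1-\beta_1)g_t,\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad & x_{t+1}&=x_t-\alpha_t\,\mu_t/\sqrt{v_t}.
\end{aligned}\tag{1}
$$

Here $\alpha_t=\alpha\sqrt{1-\beta_2^t}/(1-\beta_1^t)$ contains the bias correction, and the stabilizing constant in the denominator is zero. The noise has level $s>0$, and the $\xi_t$ are independent $\mathcal N(0,\Gamma)$ vectors for an arbitrary $\Gamma\succ0$. We write $G$ and $V$ for $g$ and $v$ reshaped as $n\times m$ matrices.

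The case $H=C\otimes B$, with gradient $B(W-W_*)C$, is exact for a layer of a linear network under a quadratic loss. For other layers it is the approximation of [MG15].

## 3 Method and Main Results

### 3.1 From Adam to a Semidefinite Program

**Definition 1** (Long-run law). Take the law of $(g_t,v_t)$ at a uniformly random $t\in\{1,\dots,T\}$. A *long-run law* is any weak limit obtained by letting $T\to\infty$, then $\beta_2\to1$, then $s\to0$, each along a subsequence.

For $A\succ0$, consider the max-cut SDP and its dual,

$$
\max\{\langle A,X\rangle: X\succeq0,\ X_{ii}=1\}=\min\{\operatorname{tr}D: D\text{ diagonal},\ D\succeq A\}.
$$

Both are strictly feasible, so the optima are attained. A feasible pair is optimal exactly when $(D-A)X=0$. This forces $D_{ii}=(AX)_{ii}$, so the minimizer $D(A)$ is unique.

**Definition 2** (Edge space). Let $\mathcal K(A)=\ker(D(A)-A)$ and $k(A)=\dim\mathcal K(A)$. We call $A$ *regular* if some optimal $X$ has range $\mathcal K(A)$.

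Regularity is strict complementarity. For example, $I_n$ is regular and $k(I_n)=n$.

**Theorem 1** (Rank of Adam's gradient). *The laws in Definition 1 are tight at each stage. Under every long-run law, almost surely,*

$$
\operatorname{Diag}\sqrt v=\frac{\alpha(1-\beta_1)}{2(1+\beta_1)}D(H),\qquad g\in H\mathcal K(H).
$$

*If $H$ is regular, then $g$ has a density on this subspace.*

*If $H=C\otimes B$ with $B,C\succ0$, then $V$ has rank one, the columns of $G$ lie in $B\mathcal K(B)$, and its rows lie in $C\mathcal K(C)$. If $B$ and $C$ are regular, then almost surely*

$$
\operatorname{rank}G=\min\{k(B),k(C)\}.
$$

All proofs are in Appendix A. Two comments are useful. First, the matrix that always becomes rank one is the second moment, which is the structure that Adafactor imposes [SS18]. Second, the low rank of $G$ is produced by adaptivity. With the same noise and a fixed stable step, the stationary gradient of SGD has full rank, and its direction has a law that does not depend on $s$.

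### 3.2 Wide Layers: A Water-Filling Law

Fix positive numbers $\lambda_1\ge\lambda_2\ge\cdots$ tending to zero. For each width $m$, choose $N=N_m$ with $m\le N\le\infty$, and let

$$
f_j=(\sqrt{\lambda_a}\,\zeta_{ja})_{a\le N},\qquad C_{jl}=\langle f_j,f_l\rangle\quad(j,l\le m),\qquad L_m=\sum_{a\le N}\lambda_a<\infty,\tag{2}
$$

where the $\zeta_{ja}$ are independent standard Gaussians. Then $C\succ0$ almost surely. This $C$ is the covariance of data with spectrum $(\lambda_a)$ after a random Gaussian linear layer. With $N=\infty$ it describes neurons that are independent Gaussian processes, as in the infinite-width limit [Nea96].

Define $\tau>0$ and $k_*$ by

$$
\boxed{\ \sum_a\Big(1-\frac{\tau}{\lambda_a}\Big)_+=1,\qquad k_*=\#\{a:\lambda_a>\tau\}.\ }\tag{3}
$$

The sum decreases continuously from $\infty$ to $0$, strictly while it is positive, so $\tau$ is unique. Equivalently, $k_*$ is the largest $k$ with $\sum_{a\le k}(1-\lambda_k/\lambda_a)<1$. Every term in (3) is less than one, so $k_*\ge2$.

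**Theorem 2** (Water-filling law). *Assume that no $\lambda_a$ equals $\tau$ and that $L_m=o(m^{1-1/k_*})$. Then, with probability tending to one as $m\to\infty$, the matrix $C$ is regular and $k(C)=k_*$.*

The growth condition holds for every summable spectrum. It also holds for every power law when $N=O(m)$.

**Corollary 3** (Asymptotically rank two). *Let $H=C\otimes B$, with $C$ as in Theorem 2 and $B\succ0$ regular. With probability tending to one over $C$, every long-run law of Adam has $\operatorname{rank}G=\min\{k(B),k_*\}$ almost surely. Moreover:*

*(a) If $1/\lambda_3>1/\lambda_1+1/\lambda_2$, then $k_*=2$. In particular, Theorem 2 applies with $k_*=2$ to $\lambda_a=a^{-\gamma}$ for every $\gamma>1$.*

*(b) For $\lambda_a=a^{-\gamma}$ and $N=O(m)$, Theorem 2 applies for all but countably many $\gamma>0$, and $\gamma k_*\to1$ as $\gamma\to0$.*

The reason that rank one is excluded is simple. A rank-one oscillation excites neuron $j$ in proportion to a single Gaussian coordinate $\zeta_{j1}$, so Adam gives it an effective step proportional to $1/|\zeta_{j1}|$. This quantity has infinite mean. In a wide layer it therefore destabilizes a second direction, however small $\lambda_2$ is. With two directions the mean step is finite.

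### 3.3 Other Curvatures

**Proposition 4.** *Among positive definite $m\times m$ matrices $C$:*

*(a) If all entries of $C$ are positive, then $C$ is regular and $k(C)=1$.*

*(b) Almost every $C$ is regular and satisfies $k(C)(k(C)+1)/2\le m$.*

*(c) For every $k\ge1$ with $k(k+1)/2\le m$, there is a nonempty open set of regular $C$ with $k(C)=k$.*

*In addition:*

*(d) If $n=m$ is a power of two, there is an $H=C_1\otimes B_1+C_2\otimes B_2$ with positive definite factors for which $\operatorname{rank}G=m$ almost surely under every long-run law.*

Parts (a)–(c) are versions of classical SDP facts [AHO97, Bar95, GPW90, Pat98], which Theorem 1 turns into statements about gradients. Part (d) shows that no low-rank law for Adam holds on the whole class $\sum_iC_i\otimes B_i$.

## 4 Examples

**Least squares.** A linear readout with $n$ outputs has $B=I_n$, so its gradient has rank $\min\{n,k_*\}$. For power-law features, (3) gives the following values.

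| $\gamma$ | $>1$ | $3/4$ | $1/2$ | $1/4$ |
|---|---|---|---|---|
| $k_*$ | 2 | 3 | 4 | 6 |

**Layers after a ReLU.** If the inputs are nonnegative and every two neurons are sometimes active together, then $C$ has positive entries. For Kronecker curvature with regular $B$, the rank-one law then holds for Adam. The row direction is $C\mathbf 1$, whereas gradient descent selects the flattest eigenvector of $C$.

**The inner loop of AdaRankGrad.** If a basis $Q\in\mathbb R^{n\times r}$ is held fixed, the inner loop is Adam for the Hessian $C\otimes Q^\top BQ$. By Theorem 1, the rows of the long-run projected gradient lie in $C\mathcal K(C)$, whatever $Q$ and $r$ are. Under Corollary 3(a), this is one fixed plane.

## 5 Discussion

Gradient descent and Adam produce low-rank gradients by different mechanisms. The first leaves its slowest mode behind. The second sustains an oscillation whose dimension, in a wide Gaussian layer, is set by the first few eigenvalues through (3).

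The results concern a quadratic loss and iterated limits, with the width taken last. They give no rate at a fixed $\beta_2$, they do not cover subspace switching, and we report no experiments. They also count directions without weighing them. We expect the second singular value to be very small when $\lambda_1/\lambda_2$ is large, so a loose information threshold may still select rank one.

One direction for future work is to let the spectrum vary with the width. Formally inserting a random-matrix edge $\lambda_a\approx1-(a/m)^{2/3}$ into (3) gives $k_*\asymp m^{2/5}$, the exponent of [Has00, AM04]. That regime is outside Theorem 2.

## References

- [AHO97] F. Alizadeh, J.-P. Haeberly, M. Overton. Complementarity and nondegeneracy in semidefinite programming. *Math. Program.*, 1997.
- [AM04] T. Aspelmeier, M. Moore. Generalized Bose–Einstein phase transition in large-$m$ component spin glasses. *Phys. Rev. Lett.*, 2004.
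- [Bar95] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 1995.
- [C+22] J. Cohen et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484.
- [C+25] J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. arXiv:2410.24206.
- [D+22] A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.
- [DD25] D. Davis, D. Drusvyatskiy. When do spectral gradient updates help in deep learning? arXiv:2512.04299.
- [FY26] Y. Fong, H. Yang. Adam at the edge of stability: adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638.
- [GPW90] R. Grone, S. Pierce, W. Watkins. Extremal correlation matrices. *Linear Algebra Appl.*, 1990.
- [Has00] M. Hastings. Ground state and spin-glass phase of the large-$N$ infinite-range spin glass via supersymmetry. *J. Stat. Phys.*, 2000.
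- [L+26] K. Loh, J. D. Mireles James, Z. Xu, M. Tao. The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [LZU21] K. Liu, L. Ziyin, M. Ueda. Noise and fluctuation of finite learning rate stochastic gradient descent. arXiv:2012.03636.
- [MG15] J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.
- [MS07] R. Mittal, M. Szegedy. Product rules in semidefinite programming. *FCT*, 2007.
- [MT11] M. McCoy, J. Tropp. Two proposals for robust PCA using semidefinite programming. *Electron. J. Stat.*, 2011.
- [Nea96] R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.
- [Pat98] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 1998.
- [R+24] Y. Refael, J. Svirsky, B. Shustin, W. Huleihel, O. Lindenbaum. AdaRankGrad: adaptive gradient-rank and moments for memory-efficient LLMs training and fine-tuning. arXiv:2410.17881.
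- [RC26] E. Regis, S. Chewi. A rod flow model for Adam at the edge of stability. arXiv:2605.06821.
- [SMM25] R. Sonthalia, M. Murray, G. Montúfar. Low rank gradients and where to find them. arXiv:2510.01303.
- [SS18] N. Shazeer, M. Stern. Adafactor: adaptive learning rates with sublinear memory cost. *ICML*, 2018.
- [Z+24] J. Zhao et al. GaLore: memory-efficient LLM training by gradient low-rank projection. arXiv:2403.03507.

## A Proofs

### A.1 Proof of Theorem 1

Write $\beta=\beta_1$, $\delta=1-\beta_2$ and $D=D(H)$. Scaling $x$, $s$ and $\alpha$ by a common factor scales $g$ and $\sqrt v$ by that factor. We may therefore assume $\alpha=2(1+\beta)/(1-\beta)$. We also assume $s\le1$ and $\beta_2\ge\max\{\beta,1/2\}$. The constants $c,c'>0$ depend only on $H,\Gamma,\beta$ and may change between lines. Put

$$
p_t=\sqrt{v_t},\qquad u_t=\mu_t/p_t,\qquad P_t=\operatorname{Diag}(p_{t-1}),\qquad h_t=P_t^{-1}g_t.
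$$

Lemmas 5–7 below give tightness in the first two limits of Definition 1. They show that each resulting pair $g$ and $P=\operatorname{Diag}\sqrt v$, with $h=P^{-1}g$, has three properties:

1. $P\succ H$ almost surely, and $\mathbb E|h|^2\le c$.
2. Given $P$, the vector $H^{-1}g$ is Gaussian with covariance at least $c's^2(P-H)^{-1}$.
3. $\mathbb E[\operatorname{tr}(P-D)+h^\top(D-H)h]\le cs^2$.

Let $s\to0$. Both terms in property 3 are nonnegative. Since $P$ is feasible and $D$ is the unique minimizer, $P\to D$ in probability. The vectors $h$ are tight, and every limit lies in $\mathcal K(H)$. Hence $g=Dh=Hh$ in the limit.

Suppose that $H$ is regular. Let the columns of $U$ be an orthonormal basis of $\mathcal K(H)$, and take an optimal $X\succeq c'UU^\top$. Then

$$
\operatorname{tr}(P-D)=\langle P-H,X\rangle\ge c'\operatorname{tr}\big(U^\top(P-H)U\big).
$$

Also $U^\top(P-H)^{-1}U\succeq(U^\top(P-H)U)^{-1}$. By property 2, the conditional covariance of $y=U^\top H^{-1}g$ is thus at least $c's^2I/\operatorname{tr}(P-D)$.

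By property 3 and Markov's inequality, for each $\eta>0$ the conditional density of $y$ is bounded by some $c_\eta$ outside an event of probability $\eta$, uniformly in $s$. So $\mathbb P(y\in O)\le\eta+c_\eta\operatorname{vol}(O)$ for every open set $O$. This inequality passes to weak limits. The limit of $y$ therefore has a density, and so does $g=HUy$ on $H\mathcal K(H)$.

Now let $H=C\otimes B$. We use the product rule for SDPs [MS07]. The matrices $D(B)^{-1/2}BD(B)^{-1/2}$ and $D(C)^{-1/2}CD(C)^{-1/2}$ have spectra in $(0,1]$. So does their tensor product, and its eigenspace at $1$ is the tensor product of theirs. Hence $D(C)\otimes D(B)-H$ is positive semidefinite with kernel $\mathcal K(C)\otimes\mathcal K(B)$.

This matrix annihilates $X_C\otimes X_B$ for any optimal $X_C$ and $X_B$. Thus $D(H)=D(C)\otimes D(B)$, so $V$ has rank one, and $H$ is regular when both factors are. The space $H\mathcal K(H)$ consists of all matrices with columns in $B\mathcal K(B)$ and rows in $C\mathcal K(C)$. Almost all of them have rank $\min\{k(B),k(C)\}$. ∎

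**Lemma 5** (Stationary limits). *Fix $\delta$ and $s$. The time-averaged laws of $(x_t,\mu_{t-1},v_{t-1})$ are tight. Each limit point is stationary for (1) with $\alpha_t=\alpha$, and under it*

$$
\mathbb E\big(|g_t/p_t|^2+|p_t|\big)\le c.
$$

*Proof.* Let $b=\beta/\sqrt{\beta_2}\le\sqrt\beta<1$. By Cauchy–Schwarz, the closed set $\{\delta(1-b^2)\mu_i^2\le v_i\text{ for all }i\}$ is invariant. So $u_t$ is bounded for fixed $\delta$, and $|x_t|=O(t)$.

Write $\overline Y=\limsup_T\frac1T\sum_{t\le T}\mathbb EY_t$. As in [D+22], for $t\ge2$ we have entrywise

$$
\delta g_t^2/v_t=1-\beta_2v_{t-1}/v_t\le\log(v_t/v_{t-1})+2\delta.
$$

Since $\mathbb E\log v_T\le O(\log T)$ and $\mathbb E\log v_1>-\infty$, we get $\overline{|g/p|^2}\le c$. From $|u_t|\le b|u_{t-1}|+|g_t/p_t|$ we then get $\overline{|u|^2}\le c$.

The loss is nonnegative, and its increment is

$$
-\alpha_t\langle g_t-s\xi_t,u_t\rangle+\tfrac12\alpha_t^2u_t^\top Hu_t.
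$$

Since $\alpha_t\to\alpha$ exponentially fast, summation gives $\overline{\langle g,u\rangle}\le c$.

Put $a_t=\sum_i\mu_{t,i}^2/p_{t,i}$ and $a_0=0$. The identity $(1-\beta)g_t=\mu_t-\beta\mu_{t-1}$ and the bound $p_t\ge\sqrt{\beta_2}\,p_{t-1}$ give

$$
(1-\beta)\langle g_t,u_t\rangle\ge a_t-\tfrac b2(a_t+a_{t-1}),\qquad \sum_ig_{t,i}^2/p_{t,i}\le c(a_t+a_{t-1}).
$$

Thus $\overline{\sum_ig_i^2/p_i}\le c$. Finally, $g_t^2/p_t\ge(p_t-\sqrt{\beta_2}\,p_{t-1})/\delta$ and $1-\sqrt{\beta_2}\ge\delta/2$, so $\overline{|p|}\le c$.

Tightness follows from $g_t=p_t(g_t/p_t)$, $\mu_t=p_tu_t$ and $x_t=H^{-1}(g_t-s\xi_t)$. The update is continuous wherever all entries of $g_t$ are nonzero, which has probability one from every state. The limiting kernel is therefore Feller. Since $\alpha_t\to\alpha$ and $u_t$ is bounded, the Krylov–Bogolyubov argument gives stationarity. Fatou's lemma gives the bound. ∎

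In the next two lemmas, $s$ is fixed and $\delta\to0$. The processes are those of Lemma 5, extended to $t\in\mathbb Z$. Replacing $p_t$ by $p_{t-1}$ in one update gives the *frozen step*

$$
\tilde x_{t+1}=(1+\beta)(I-2P_t^{-1}H)x_t-\beta x_{t-1}-2(1+\beta)sP_t^{-1}\xi_t.\tag{4}
$$

The true step satisfies

$$
x_{t+1}-x_t=P_{t+1}^{-1}P_t(\tilde x_{t+1}-x_t).\tag{5}
$$

For a given $P$, let $\ell_i>0$ be the eigenvalues of $P^{-1/2}HP^{-1/2}$ and put $\kappa_i=1-2\ell_i$. The *modes* $y_i$ of $x$ are the coordinates of $P^{1/2}x$ in a corresponding orthonormal eigenbasis.

**Lemma 6** (Frozen limit). *The pairs $(P_t,g_t)$ are tight, $P_{t+1}-P_t\to0$ in probability, and every limit has properties 1 and 2.*

*Proof.* Lemma 5 gives tightness of $p_t$, $g_t$ and $x_t$. Hence $v_t-v_{t-1}=\delta(g_t^2-v_{t-1})\to0$ in probability.

Given the past, $|g_{t,i}|\ge c's$ with probability at least $1/2$. Also $v_t\ge\frac\delta4\sum_{0\le j<1/\delta}g_{t-j}^2$. By Azuma's inequality, $v_{t,i}\ge c's^2$ with probability tending to one. In particular, Fatou's lemma gives $\mathbb E|h|^2\le c$ in the limit.

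Along a subsequence, the process therefore converges to one in which $P$ is constant in time. Given $P$, the sequence $x_t$ is a stationary solution of the linear recursion (4), with noise independent of the past.

Mode $i$ has characteristic polynomial $r^2-(1+\beta)\kappa_ir+\beta$. If $\ell_i\ge1$, this has a real root $r\le-1$. Some linear functional of $(x_t,x_{t-1})$ is then multiplied by $r$ at each step and receives independent nondegenerate Gaussian noise. This contradicts stationarity. So $P\succ H$, all roots lie inside the unit circle, and the stationary law is unique and Gaussian.

Its covariance is linear and monotone in $\Gamma$. For $\Gamma=H$ the modes are independent second-order autoregressions (see also [LZU21]), with variances

$$
\frac{4(1+\beta)^2s^2\ell_i}{(1-\beta^2)(1-\kappa_i^2)}=\frac{1+\beta}{1-\beta}\cdot\frac{s^2}{1-\ell_i}.
$$

In that case $x_t$ has covariance $\frac{1+\beta}{1-\beta}s^2(P-H)^{-1}$. Property 2 follows from $\Gamma\succeq c'H$ and $H^{-1}g_t=x_t+sH^{-1}\xi_t$. ∎

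**Lemma 7** (Duality gap). *Every limit in Lemma 6 has property 3.*

*Proof.* Let $T=\lceil1/\delta\rceil$ and $z_t=(x_t,x_{t-1})$. The symbols $O_P$ and $o_P$ refer to $\delta\to0$ and are uniform over $-2T<t\le2T$.

*Step 1: bounds on the window.* We always have $p_{t+j}\ge e^{-\delta j}p_t$. Hence $\max_t|p_t|\le c|p_{2T}|=O_P(1)$.

By Lemma 6, $P_t\succ H$ with probability tending to one at each given time. Apply this on a finite grid of spacing $\lfloor\varepsilon/\delta\rfloor$. It follows that $H\preceq e^\varepsilon P_t$ throughout the window, with probability tending to one. This remains true when $\varepsilon\to0$ slowly enough, and we take $\varepsilon\ge\delta^{1/4}$.

The definition of $v$ gives $\delta\sum_t|g_t|^2\le c|p_{2T}|^2$. With $\Delta_t=|p_t-p_{t-1}|$, we obtain

$$
\delta\sum_t|z_t|^2=O_P(1),\qquad\sum_t\Delta_t=O_P(1),\qquad\max_t|\xi_t|^2=O_P(\log T).\tag{6}
$$

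*Step 2: an energy.* Define

$$
\mathcal E_P(x,x')=2x^\top Px-2(1+\beta)x^\top(P-2H)x'+(1+\beta^2)x'^\top Px'.
$$

On mode $i$ this form has determinant

$$
2(1+\beta^2)-(1+\beta)^2\kappa_i^2\ge(1-\beta)^2-O(\varepsilon).
$$

So $E_t=\mathcal E_{P_t}(z_t)$ and $|z_t|^2$ agree up to $O_P(1)$ factors. Substitution shows that a noiseless frozen step lowers $\mathcal E_{P_t}$ by $(1-\beta^2)S_t$, where

$$
S_t=\sum_i(y_i^2-2\kappa_iy_iy_i'+y_i'^2)\ge4\sum_i\ell_i(1-\ell_i)y_i^2.\tag{7}
$$

Here $y,y'$ are the modes of $x_t,x_{t-1}$. Using (4) and (5),

$$
\begin{aligned}
E_{t+1}-E_t={}&-(1-\beta^2)S_t+8(1+\beta)^2s^2\xi_t^\top P_t^{-1}\xi_t+\langle w_t,\xi_t\rangle\\
&+O_P(1)\,\Delta_t(E_t+|\xi_t|^2),
\end{aligned}\tag{8}
$$

where $w_t$ is determined by the past and $|w_t|=O_P(1)|z_t|$.

*Step 3: there are no large jumps.* By (7), $S_t\ge-O_P(\varepsilon)E_t$. Also $|\langle w_t,\xi_t\rangle|\le O_P(1)(\varepsilon E_t+|\xi_t|^2/\varepsilon)$. Thus

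$$
E_{t+1}\le\big(1+O_P(1)(\varepsilon+\Delta_t)\big)E_t+O_P(\varepsilon^{-1}\log T).
$$

Iterating and using (6) gives $E_t\le O_P(1)(E_{t-j}+\varepsilon^{-2}\log T)$ for $1\le t\le T+1$ and $0\le j\le1/\varepsilon$. Averaging over $j$ yields

$$
\max_{1\le t\le T+1}\delta E_t=O_P(\varepsilon+\delta\varepsilon^{-2}\log T)=o_P(1).
$$

Consequently $\max_{1\le t\le T}\Delta_t=o_P(1)$.

*Step 4: complementary slackness.* From now on, sums run over $1\le t\le T$. Sum (8) and multiply by $\delta$. The endpoint and error terms are $o_P(1)$ by Step 3 and (6). The martingale $\sum\langle w_t,\xi_t\rangle$ has predictable variance $O_P(1/\delta)$, so it is $O_P(\delta^{-1/2})$. Since $P_t^{-1}\preceq e^\varepsilon H^{-1}$, the law of large numbers gives

$$
\delta\sum S_t\le cs^2+o_P(1).
$$

Expand $h_t=P_t^{-1}Hx_t+sP_t^{-1}\xi_t$ in modes. By (7),

$$
h_t^\top(P_t-H)h_t\le\tfrac12S_t+O_P(\varepsilon)|z_t|^2+2s^2\xi_t^\top P_t^{-1}\xi_t.
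$$

Therefore $\delta\sum h_t^\top(P_t-H)h_t\le cs^2+o_P(1)$.

*Step 5: a potential for $v$.* Let $\phi(v)=\sum_i(2\sqrt{v_i}-D_{ii}\log v_i)$ and

$$
\psi_t=h_t^\top(D-H)h_t+\big(\operatorname{tr}(P_t-D)\big)_+\ge0.
$$

We have $v_t-v_{t-1}=\delta v_{t-1}(h_t^2-1)$ and $\sum\Delta_t^2=o_P(1)$. Also $e^\varepsilon\operatorname{tr}P_t\ge\operatorname{tr}D$, because $e^\varepsilon P_t$ is feasible. Taylor's formula and Step 4 give

$$
\begin{aligned}
\phi(v_T)-\phi(v_0)&=\delta\sum\big[h_t^\top(P_t-D)h_t-\operatorname{tr}(P_t-D)\big]+o_P(1)\\
&\le cs^2-\delta\sum\psi_t+o_P(1).
\end{aligned}
$$

Fix $K>0$. Take a joint weak limit $(Y_0,Y_1,\Psi)$ of $\phi(v_0)$, $\phi(v_T)$ and $\delta\sum\min\{\psi_t,K\}$. Then $Y_1-Y_0\le cs^2-\Psi$, and $Y_0,Y_1$ have the same law.

After clipping both variables to a bounded interval, their difference has mean zero and is at most $cs^2$. Letting the interval grow, Fatou's lemma gives $\mathbb E(Y_1-Y_0)\ge0$. Hence $\mathbb E\Psi\le cs^2$. By stationarity, $\mathbb E\Psi=\lim\mathbb E\min\{\psi_1,K\}$. Letting $K\to\infty$ proves property 3. ∎

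### A.2 Proof of Theorem 2

Write $k=k_*$ and $\Lambda=\operatorname{Diag}(\lambda_a)$. Constants now depend only on the spectrum, and $O_P,o_P$ refer to $m\to\infty$. We use symmetrization and contraction for empirical processes, together with the Chevet–Gordon inequality and Gaussian concentration [LT91]. The last two state that a standard Gaussian matrix $\Xi$ satisfies

$$
\|A\Xi A'\|\le\|A\|_F\|A'\|+\|A\|\|A'\|_F+t\|A\|\|A'\|\tag{9}
$$

with probability at least $1-e^{-t^2/2}$.

*Step 1: moving the SDP to feature space.* Let $\mathcal R$ be the set of positive semidefinite operators on $\ell^2$ with trace at most one. It is compact under entrywise convergence. Let $\mathcal R_N$ consist of those supported on the first $N$ coordinates. Choose a maximizer $\hat\rho\in\mathcal R_N$ of

$$
F_m(\rho)=\frac1m\sum_j\sqrt{f_j^\top\rho f_j},
$$

and put

$$
R_j=\sqrt{f_j^\top\hat\rho f_j},\qquad\nu=F_m(\hat\rho),\qquad M=\frac1m\sum_j\frac{f_jf_j^\top}{R_j}.
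$$

All $R_j$ are positive, because the square root has infinite slope at zero. Also $\operatorname{tr}\hat\rho=1$. The first-order condition is $\langle M,\rho\rangle\le\langle M,\hat\rho\rangle=\nu$ for all $\rho\in\mathcal R_N$. Hence $M\preceq\nu I$ and $(\nu I-M)\hat\rho=0$.

Let $\Phi$ have rows $f_j^\top$, so that $C=\Phi\Phi^\top$. With $\Omega=\operatorname{Diag}(R_j)$, set

$$
D=m\nu\Omega,\qquad X=\Omega^{-1}\Phi\hat\rho\,\Phi^\top\Omega^{-1}.
$$

Since $\Phi^\top D^{-1}\Phi=M/\nu$, we have $D\succeq C$ and $\dim\ker(D-C)=\dim\ker(\nu I-M)$. The matrix $X$ has unit diagonal, and

$$
(D-C)\Omega^{-1}\Phi\hat\rho=m\Phi(\nu I-M)\hat\rho=0.
$$

So $(D,X)$ is an optimal pair. As $\Phi$ is injective on $\ker(\nu I-M)$, we have $\operatorname{rank}X=\operatorname{rank}\hat\rho$. It therefore suffices to prove that, with probability tending to one,

$$
\operatorname{rank}\hat\rho\ge k\qquad\text{and}\qquad\dim\ker(\nu I-M)\le k.\tag{10}
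$$

*Step 2: the infinite-width problem.* For $\rho\in\mathcal R$, put $Q_\rho=\Lambda^{1/2}\rho\Lambda^{1/2}$ and

$$
F(\rho)=\mathbb E\sqrt{\zeta^\top Q_\rho\zeta},
$$

where $\zeta$ is a standard Gaussian sequence. The quadratic form is well defined because $Q_\rho$ has finite trace.

Since $\lambda_a\to0$, entrywise convergence of $\rho$ implies trace-norm convergence of $Q_\rho$. Also $|F(\rho)-F(\rho')|\le\|Q_\rho-Q_{\rho'}\|_1^{1/2}$. So $F$ is continuous. It is strictly concave, because distinct operators give distinct random quadratic forms. Its unique maximizer $\rho^*$ has trace one. It is invariant under coordinate sign changes, and is therefore diagonal, with entries $\rho_a$.

Let $R^2=\sum_a\lambda_a\rho_a\zeta_a^2$ and $\nu_*=\mathbb ER$. Differentiate $F$ from $\rho^*$ towards $e_ae_a^\top$, using monotone convergence of the concave difference quotients. This gives

$$
\lambda_a\,\mathbb E[\zeta_a^2/R]\le\nu_*,\qquad\text{with equality if }\rho_a>0.\tag{11}
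$$

The equality holds because the $\rho_a$-weighted sum of the left sides is $\nu_*$.

If only one $\rho_a$ were positive, the left side would be infinite for every other index. So at least two are positive, and $J=\mathbb E[1/R]$ is finite. Now integrate by parts in $\zeta_a$, given the other coordinates, which almost surely keep $R$ away from zero:

$$
\mathbb E\frac{\zeta_a^2}{R}=\mathbb E\,\partial_a\frac{\zeta_a}{R}=J(1-\theta_a),\qquad\theta_a=\frac1J\,\mathbb E\frac{\lambda_a\rho_a\zeta_a^2}{R^3}.
$$

By the definition of $R$, we have $\sum_a\theta_a=1$. Moreover, $\theta_a>0$ exactly when $\rho_a>0$. Thus (11) says that

$$
\theta_a=\Big(1-\frac{\nu_*/J}{\lambda_a}\Big)_+.
$$

Summing over $a$ and comparing with (3) gives

$$
\nu_*=\tau J,\qquad\rho_a>0\iff a\le k.\tag{12}
$$

*Step 3: consistency.* For $w\sim\mathcal N(0,\rho)$ we have $\sqrt{f^\top\rho f}=\sqrt{\pi/2}\,\mathbb E_w|\langle w,f\rangle|$ and $\mathbb E|w|\le1$. Symmetrization and contraction therefore give

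$$
\mathbb E\sup_{\mathcal R_N}|F_m-F|\le c\,\mathbb E\sup_{|w|\le1}\Big|\frac1m\sum_j|\langle w,f_j\rangle|-\mathbb E|\langle w,f_1\rangle|\Big|\le c\sqrt{L_m/m}\to0.
$$

By compactness and uniqueness, $\nu\to\nu_*$ and $\hat\rho\to\rho^*$ entrywise, in probability. The leading $k\times k$ block of $\hat\rho$ has trace tending to one, so the convergence also holds in trace norm. This proves the first half of (10).

Let $\hat\rho^{(j)}$ maximize $F_m$ with its $j$th term deleted, chosen as a measurable function of the other features. Deletion changes $F_m$ by at most $\max_j|f_j|/m=O_P(\sqrt{L_m/m})$. Hence also $\max_j\|\hat\rho^{(j)}-\rho^*\|_1=o_P(1)$.

*Step 4: controlling small $R_j$.* Adding the optimality inequalities for $\hat\rho$ and $\hat\rho^{(j)}$ gives

$$
R_j^2\ge f_j^\top\hat\rho^{(j)}f_j.\tag{13}
$$

Let $A_j$ be the event that the $k$th largest eigenvalue of $Q_{\hat\rho^{(j)}}$ is at least $q=\frac12\min_{a\le k}\lambda_a\rho_a$. By Step 3, all $A_j$ hold with probability tending to one.

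The operator $\hat\rho^{(j)}$ is independent of $f_j$. On $A_j$, given the other features, the right side of (13) stochastically dominates $q\chi_k^2$. Therefore $\mathbb P(R_j\le t,\,A_j)\le ct^k$. Since $k\ge2$,

$$
\max_jR_j^{-1}=O_P(m^{1/k}),\qquad\frac1m\sum_jR_j^{-3/2}=O_P(1).\tag{14}
$$

The same bounds hold for the independent variables $R_j^*=\sqrt{f_j^\top\rho^*f_j}$.

*Step 5: replacing $R_j$ by $R_j^*$.* Apply (9) to each set of $l$ rows of $\Phi$, with $t^2=4l\log(em/l)$, and take a union bound. With probability tending to one, every nonempty $S\subseteq\{1,\dots,m\}$ satisfies

$$
\Big\|\sum_{j\in S}f_jf_j^\top\Big\|\le c\Big(L_m+|S|\log\frac{em}{|S|}\Big).\tag{15}
$$

In particular $\|\Phi\|^2\le cm$, so

$$
\frac1m\sum_j(R_j-R_j^*)^2\le\frac1m\sum_j|f_j^\top(\hat\rho-\rho^*)f_j|\le c\|\hat\rho-\rho^*\|_1=o_P(1).
$$

Put $b_j=|1/R_j-1/R_j^*|$. By the last display and (14), the empirical distribution of the $b_j$ concentrates at zero, and its moment of order $3/2$ is $O_P(1)$. Hence

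$$
\bar b:=\Big(\frac1m\sum_jb_j^{5/4}\Big)^{4/5}=o_P(1).
$$

The fraction $\pi(t)$ of indices with $b_j>t$ is at most $\min\{1,(\bar b/t)^{5/4}\}$. Apply (15) to these level sets and integrate over $t$, using $\pi\log(e/\pi)\le c\pi^{9/10}$:

$$
\Big\|\frac1m\sum_jb_jf_jf_j^\top\Big\|\le c\frac{L_m}m\max_jb_j+c\int_0^\infty\pi(t)^{9/10}dt\le O_P(L_mm^{1/k-1})+c\bar b=o_P(1).
$$

Thus $\|M-M^*\|=o_P(1)$, where $M^*=\frac1m\sum_jf_jf_j^\top/R_j^*$.

*Step 6: the spectral gap.* By (12), the $R_j^*$ depend only on the first $k$ coordinates of the features. The compression of $M^*$ to the remaining coordinates has norm $\frac1m\|A\Xi A'\|^2$, where

$$
A=\operatorname{Diag}(R_j^*)^{-1/2},\qquad A'=\operatorname{Diag}(\sqrt{\lambda_a})_{k<a\le N},
$$

and $\Xi$ is a standard Gaussian matrix independent of $A$.

We have $\|A\|_F^2/m\to J$ in probability and $\|A'\|^2=\lambda_{k+1}$. Also $\|A\|^2\|A'\|_F^2=O_P(m^{1/k}L_m)=o_P(m)$. By (9), the compression has norm at most $\lambda_{k+1}J+o_P(1)$.

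By the min–max principle and Step 5, the same bound holds for the $(k+1)$st largest eigenvalue of $M$. Since $\lambda_{k+1}<\tau$ and $\nu\to\tau J$, this eigenvalue is below $\nu$ with probability tending to one. This proves the second half of (10). ∎

### A.3 Proof of Corollary 3

The rank formula combines Theorems 1 and 2.

(a) The level $\tau=(1/\lambda_1+1/\lambda_2)^{-1}$ lies strictly between $\lambda_3$ and $\lambda_2$, and it solves (3). For $\gamma>1$, the power law is summable and satisfies $3^\gamma>1+2^\gamma$.

(b) Let $\omega_l(\gamma)=\sum_{a\le l}(1-(a/l)^\gamma)$. A tie $\lambda_l=\tau$ means $\omega_l(\gamma)=1$, which has at most one solution $\gamma$ for each $l$. For $l=k_*+1$,

$$
1\le\omega_l(\gamma)<l\int_0^1(1-x^\gamma)\,dx=\frac{l\gamma}{1+\gamma}.
$$

So $k_*>1/\gamma$. Together with $k_*\ge2$ and $N=O(m)$, this gives $L_m=O(m^{1-\gamma}+\log m)=o(m^{1-1/k_*})$.

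Finally, if $\gamma\to0$ and $\gamma l\to t\in(0,\infty)$, then $\omega_l(\gamma)=\gamma\sum_{a\le l}\log(l/a)+O(\gamma^2l)\to t$. Since $\omega_l$ increases with $l$, it follows that $\gamma k_*\to1$. ∎

### A.4 Proof of Proposition 4

(a) The matrix $\operatorname{Diag}(C\mathbf 1)-C$ is the Laplacian of a connected weighted graph. It is positive semidefinite with kernel spanned by $\mathbf 1$. So $\operatorname{Diag}(C\mathbf 1)$ and $X=\mathbf 1\mathbf 1^\top$ form an optimal pair, and $X$ has range $\mathcal K(C)$.

(b) Symmetric matrices of corank at least $k$ form an algebraic set of codimension $k(k+1)/2$. Their translates by diagonal matrices form a null set when $k(k+1)/2>m$. This gives the bound.

The map $C\mapsto D(C)$ is semialgebraic, hence differentiable almost everywhere. If $C$ is not regular, take an optimal $X$ and a unit vector $w\in\mathcal K(C)$ with $Xw=0$. For small $t<0$, the same pair stays optimal for $C+tww^\top$, so $D(C+tww^\top)=D(C)$. For $t>0$, feasibility gives

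$$
w^\top D(C+tww^\top)w\ge w^\top D(C)w+t.
$$

So $D$ is not differentiable at $C$.

(c) Choose unit vectors $a_1,\dots,a_m\in\mathbb R^k$ whose outer products span the symmetric matrices. For example, use all $e_i$ and $(e_i+e_j)/\sqrt2$, with repetitions. Let $A$ have these rows, let $\Pi$ be the orthogonal projection onto its range, and put $C=I+\Pi$. Then $(2I,AA^\top)$ is an optimal pair.

Any optimal $X$ has the form $AYA^\top$ with $a_j^\top Ya_j=1$ for all $j$, which forces $Y=I$. The optimal pair is thus unique. By compactness, optimal pairs $(D',X')$ for $C'\to C$ converge to it. For $C'$ near $C$, we get

$$
\dim\ker(D'-C')\le k\le\operatorname{rank}X'.
$$

Since $(D'-C')X'=0$, both inequalities are equalities.

(d) Let $\sigma_1,\dots,\sigma_m$ be the columns of a Hadamard matrix, and take distinct angles $t_j\in(0,\pi/2)$. Set

$$
B_1=\frac1m\sum_l(\cos t_l)\,\sigma_l\sigma_l^\top,\qquad C_1=\operatorname{Diag}(\cos t_j),
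$$

and define $B_2,C_2$ in the same way with sines. Then $H$ is block diagonal, with $j$th block $\frac1m\sum_l\cos(t_j-t_l)\sigma_l\sigma_l^\top$. So $H\preceq I$, and $\ker(I-H)$ is spanned by the vectors $e_j\otimes\sigma_j$.

The matrix $X=\sum_je_je_j^\top\otimes\sigma_j\sigma_j^\top$ has unit diagonal and exactly this range. Thus $D(H)=I$ and $H$ is regular. By Theorem 1, the $j$th column of $G$ is almost surely a nonzero multiple of $\sigma_j$. Hence $\operatorname{rank}G=m$. ∎
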